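# A Short Proof of Polynomial Time Pattern Matching for Restricted Ordered Graph Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered graph is a connected graph with a cyclic order on the edges at each vertex. An ordered graph pattern also has variables, for which ordered graphs can be substituted, and it is restricted if no two variables share a vertex. Hino, Suzuki, Uchida and Itokawa gave a polynomial time algorithm deciding whether a restricted pattern $g$ generates an ordered graph $G$. We give a short, self-contained proof of their theorem. Once the image of one edge end is chosen, we read a candidate substitution off $G$, apply it to $g$, and check the result. Variables may have any rank and repeated labels, and parallel edges are treated as distinguishable. The time bound improves from $O(|V(g)|\,N^2)$ to $O(N^2)$, where $N$ is the size of $G$.

## 1 Introduction

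In maps, drawings and structured documents, the neighbours of an object come in a definite order. The ordered graphs of Jiang and Bunke [6] model such data, and their isomorphism problem is solvable in quadratic time.

Patterns with structural variables were studied for ordered trees by Suzuki et al. [10] and for rooted planar maps by Kawamoto et al. [8]. Hino et al. [4] extended them to ordered graphs, and learning from positive data was later studied in [5]. The main theorem of [4] says that membership in the language of a pattern is decidable in polynomial time if the pattern is *restricted*, that is, if no two variables share a vertex.

The argument in [4] has three ingredients. The first is a string coding of ordered graphs, with a wildcard comparison of codes. The second is a list of structural conditions under which matching codes yield a substitution. The third is an isomorphism algorithm adapted from [6], which is needed for repeated variable labels. (All comparisons refer to the short version of [4], which states its three lemmas without proof. We have not had access to the longer proceedings version.)

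In this paper, we prove the same theorem with one graph search, used twice. The first search locates the pattern $g$ in the graph $G$, which determines a candidate substitution $\theta$. The second compares $g\theta$ with $G$. A positive answer thus comes with a substitution and an isomorphism, and is correct by definition. We need to understand the candidate only when $G$ really is an instance of $g$ and the search starts at the right place. No codes, sufficient structural conditions or separate tests for repeated labels are needed. The running time is quadratic in the size of $G$.

The search itself is a known idea. Propagating a map from the image of one edge end goes back at least to Weinberg [11]. It has been used for ordered graphs [6, 7], combinatorial maps [1] and port graphs [9, Sect. 3.2]. From [4] we keep two further ideas: trying every starting edge, and looking at the components left when the edges of the pattern are deleted. Our contribution is to replace the analysis of codes and components by rebuilding the graph.

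## 2 Preliminaries

We state the definitions of [4] in the classical permutation notation for graphs with cyclic orders [2].

An **ordered graph pattern** $g$, or *pattern* for short, consists of the following.

1. A finite connected graph, possibly with loops and parallel edges. The ends of its edges are called *darts*, and each dart has a label. We write $\alpha(d)$ for the other end of the edge of a dart $d$.
2. A finite set $H(g)$ of *variables*. A variable has a label $x$ and a sequence of $\mathit{rank}(x)\ge 2$ distinct vertices, its *ports*. It has one *slot* at each port. Different variables may have the same label.
3. At each vertex, a cyclic list of the darts and slots at that vertex. We write $\rho(d)$ for the successor of $d$ in its list.

The *size* $\|g\|$ is the total length of the lists. The pattern is **restricted** if every list contains at most one slot. An **ordered graph** is a pattern with no variables, and so is restricted.

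In the terms of [4], our edges are the ordering-edges joining two vertices, our slots are those joining a vertex and a variable, and $\|g\|$ is $\|\mathcal L(g)\|$. Dart labels record the label and direction of whatever an ordering-edge carries, and are blank if it carries nothing. A loop that is listed only once is a single dart with $\alpha(d)=d$.

An *isomorphism* of ordered graphs is a label-preserving bijection between their darts that commutes with $\alpha$ and $\rho$. We write $G\cong G'$ if one exists. It maps lists to lists, and hence vertices to vertices. When no list names a neighbour twice, this is exactly the ordering isomorphism of [4]. Parallel edges are treated as distinguishable objects (see Remark 2).

A *binding* for a label $x$ of rank $k$ has the form $x:=[K,p_1,\dots,p_k]$, where $K$ is an ordered graph and $p_1,\dots,p_k$ are darts at distinct vertices of $K$. A *substitution* $\theta$ for $g$ consists of one binding for each variable label of $g$. The ordered graph $g\theta$ is built as follows. For each variable $h$, take a fresh copy $K_h$ of the graph bound to its label. For each $i$, identify the vertex of $p_i$ in $K_h$ with the $i$-th port of $h$, and replace the slot of $h$ at that port by the list of this vertex in $K_h$, written starting from $p_i$. The darts of $g$ remain darts of $g\theta$, and

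$$\|g\theta\| \;=\; (\text{number of darts of } g)+\sum_{h\in H(g)}\|K_h\| \;\ge\; \|g\|. \tag{1}$$

The **language** $L(g)$ is the set of ordered graphs isomorphic to $g\theta$ for some $\theta$. In [4] a substitution may also leave variables unbound or introduce new ones. The result is then not an ordered graph, so the language is the same.

As usual, we store lists with pointers, so that $\alpha$, $\rho$ and $\rho^{-1}$ take constant time, and we count a comparison of labels as one step. A subscript, as in $\rho_G$, shows where a map is evaluated.

**Lemma 1.** *Let $f$ be a restricted pattern with a dart $r$, and let $G$ be an ordered graph with a dart $e$. In $O(\|f\|)$ time one can compute a map $\tau=\mathrm{Trace}(f,r,G,e)$ from the darts of $f$ to the darts of $G$ with the following property. For every substitution $\theta$ for $f$, every isomorphism $\varphi:f\theta\to G$ with $\varphi(r)=e$ agrees with $\tau$ on the darts of $f$.*

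*Proof.* A *move* leads from a dart $d$ of $f$ to $\pi_f(d)$, where $\pi\in\{\alpha,\rho,\rho^{-1}\}$, provided that $\pi_f(d)$ is not a slot. A cycle stays connected when at most one element is removed, so the moves $\rho^{\pm1}$ connect all darts at any one vertex. Since $f$ is connected, every dart can be reached from $r$ by moves.

Run a breadth-first search from $r$ along moves. Put $\tau(r)=e$, and when a dart $\pi_f(d)$ is first reached from $d$, put
$$\tau(\pi_f(d))=\pi_G(\tau(d)).$$
This takes $O(\|f\|)$ time.

A substitution changes the lists of $f$ only at slots, so $\pi_{f\theta}(d)=\pi_f(d)$ for every move. Hence $\varphi(\pi_f(d))=\pi_G(\varphi(d))$ for every move. Thus $\varphi$ and $\tau$ satisfy the same recursion with the same initial value. ∎

In particular, let $f$ be an ordered graph and $\theta$ the empty substitution. If some isomorphism $f\to G$ sends $r$ to $e$, then $\mathrm{Trace}(f,r,G,e)$ is that isomorphism.

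## 3 Quadratic Time Pattern Matching Algorithm for a Restricted Ordered Graph Pattern

The *membership problem* asks whether $G\in L(g)$, given a restricted pattern $g$ and an ordered graph $G$. Algorithm Rebuild in Fig. 1 solves it when $g$ has an edge. In that case every list of $g$ contains a dart and at most one slot. The predecessor of a slot is therefore a dart, so Step 3 is well defined.

---

**Algorithm** Rebuild($g$: restricted pattern with an edge, $G$: ordered graph)

Fix a dart $r$ of $g$. For each variable label $x$ of $g$, fix one variable $h_x$ labelled $x$.

**For each** dart $e$ of $G$, perform the following round.

1. Compute $\tau=\mathrm{Trace}(g,r,G,e)$.
2. Form $R$ from $G$ by deleting every edge that has a dart in the image of $\tau$. The remaining darts keep their labels and cyclic orders.
3. For each label $x$, let $s_1,\dots,s_k$ be the slots of $h_x$ in the order of its ports, and put
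$$p_i=\rho_G\bigl(\tau(\rho_g^{-1}(s_i))\bigr)\qquad(1\le i\le k).$$
If $p_1,\dots,p_k$ are darts at distinct vertices of one component $K$ of $R$, bind $x:=[K,p_1,\dots,p_k]$. Otherwise abandon the round.
4. Let $\theta$ consist of these bindings. Compute $\|g\theta\|$ from (1), and abandon the round if it differs from $\|G\|$.
5. Build $g\theta$. If $\mathrm{Trace}(g\theta,r,G,e)$ is an isomorphism, **return** *true*.

If no round succeeds, **return** *false*.

---

**Fig. 1.** Algorithm Rebuild.

For example, let $g$ be the path $u_1u_2u_3u_4$ with two variables labelled $x$, namely $h$ with ports $(u_1,u_2)$ and $h'$ with ports $(u_3,u_4)$. All dart labels in this example are blank. Naming each dart by the neighbour it leads to, let the lists be
$$u_1:(u_2,h),\qquad u_2:(u_1,h,u_3),\qquad u_3:(u_2,h',u_4),\qquad u_4:(u_3,h').$$
Obtain $G_1$ by turning $h$ and $h'$ into new vertices $w$ and $w'$. Obtain $G_2$ by turning both into a single new vertex $w$ with list $(u_1,u_2,u_3,u_4)$.

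Consider the round $e=r$. On $G_1$, it binds $x$ to the path $u_1wu_2$, rebuilds $G_1$ and succeeds. On $G_2$, it binds $x$ to a star with four edges. Then $g\theta$ has eleven edges while $G_2$ has seven, and the round is abandoned.

**Lemma 2.** *If $g$ is a restricted pattern with an edge and $G\in L(g)$, then some round of Rebuild$(g,G)$ succeeds.*

*Proof.* After renaming vertices and darts, we may assume that $G=g\theta^*$ for a substitution $\theta^*$. Let $K_h$, for $h\in H(g)$, be the copies inserted by $\theta^*$. We show that the round $e=r$ succeeds.

By Lemma 1, applied to the identity of $G$, we have $\tau(d)=d$ for every dart $d$ of $g$. So Step 2 deletes exactly the edges of $g$, and leaves the copies $K_h$ and possibly some isolated vertices. The copies are connected, and they are vertex-disjoint because no two variables share a port. Hence each $K_h$, with its original lists, is a component of $R$.

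In Step 3, the dart that follows $\rho_g^{-1}(s_i)$ in $G$ is the first dart inserted in place of $s_i$. By the definition of $g\theta^*$, it is the $i$-th distinguished dart of $K_{h_x}$. Thus Step 3 gives each label $x$ a copy of its binding in $\theta^*$, distinguished darts included.

Consequently there is an isomorphism $g\theta\to g\theta^*=G$ that fixes the darts of $g$, and in particular sends $r$ to $e$. So the round passes Step 4, and by Lemma 1, Step 5 computes this isomorphism. ∎

Lemmas 1 and 2 give the main theorem of [4] with a better time bound.

**Theorem 1.** *For a restricted ordered graph pattern $g$ and an ordered graph $G$, as defined in Section 2, one can decide whether $G\in L(g)$ in $O(N^2)$ time, where $N=\max(1,\|G\|)$.*

*Proof.* If $g$ has no edge, it is a single vertex with no variable, and $G\in L(g)$ exactly when $G$ has no edge. If $\|g\|>\|G\|$, which we detect after counting at most $N+1$ entries of $g$, then $G\notin L(g)$ by (1).

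Otherwise we run Rebuild. If it returns *true*, it has found a substitution $\theta$ and checked an isomorphism $g\theta\to G$, so $G\in L(g)$. The converse is Lemma 2.

Grouping the variables by label takes $O(N^2)$ time and is done once. There are at most $N$ rounds, and each takes $O(N)$ time:

- Step 1 takes $O(\|g\|)$ time by Lemma 1, and $\|g\|\le N$.
- Step 2 takes $O(N)$ time, including a search that finds the components of $R$ and their sizes.
- Steps 3 and 4 then take constant time per entry of $g$. Distinctness of vertices is tested by marking.
- Step 5 is reached only if $\|g\theta\|=\|G\|$. Building $g\theta$, tracing it, and checking the resulting map dart by dart therefore take $O(N)$ time. ∎

The following remarks compare our proof with [4]. The proof does not depend on them.

**Remark 1.** The structural conditions that we avoid are delicate. In the example, $G_2\notin L(g)$, because $u_2u_3$ is a bridge of every $g\theta$ and $G_2$ has no bridge. Yet $g$ and $G_2$ "match on code" in the sense of [4], with $U=\{w\}$. They also meet the three conditions printed there for matching "on graph structure", which do not require different variables to lie in different components. So Lemma 3 of [4], read literally, needs an additional hypothesis. Rebuilding $g\theta$ enforces all such conditions without listing them.

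**Remark 2.** The definition of isomorphism in [4] writes lists as sequences of neighbours, and does not discuss parallel edges. We distinguish parallel edges, as the coding procedure of [4] must when it starts a list at the edge just traversed. If lists were only cyclic words of neighbours, with no pairing between the ends of parallel edges, the membership problem would be NP-hard.

To see this, we reduce from the NP-complete Hamiltonian path problem [3]. Let $X$ be a connected simple graph with $n\ge2$ vertices. Form $G$ by replacing each edge with $2n$ parallel blank edges. Let the word at each vertex begin with the concatenation of all ordered pairs of distinct neighbours, which uses each neighbour fewer than $2n$ times. Let $g$ be a blank path on $n$ vertices with one variable on all of them, each list being (predecessor, successor, slot) with missing neighbours omitted.

A match gives a Hamiltonian path of $X$. Conversely, given such a path, delete from each word one occurrence of the factor "predecessor, successor", which is a single letter at the two ends. What remains is connected. Binding it to the variable, with each list starting just after the deleted factor, yields $G$.

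## 4 Conclusion and Future Work

We have shown that the membership problem for restricted ordered graph patterns is solvable in quadratic time, by reconstructing a substitution from the image of one dart and checking it. For patterns without variables the problem is ordered graph isomorphism, and our bound equals that of [6]. On a positive instance the algorithm also produces a substitution and an isomorphism.

The restriction ensures that slots do not separate the darts at a vertex, that every slot follows a dart, and that the inserted graphs are disjoint. A natural next question is which patterns with shared ports still admit a polynomial time computable list of candidate substitutions. Each candidate could be checked as in Steps 4 and 5, which do not use the restriction.
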